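\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\hinge}[1]{\left[#1\right]_+}

\begin{document}

\begin{center}
  {\Large A short proof of the constrained risk inequality for general losses}\\
  \vspace{.3cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We give a short proof of Duchi and Ruan's constrained risk inequality,
  which bounds an estimator's risk under one distribution from below when
  its risk under another is small. The proof integrates one pointwise
  inequality and applies Cauchy--Schwarz once. Under the same hypotheses it
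  gives a stronger conclusion, replacing a factor $(1-s)^2$ in the original
  bound by $1-s$, and a Bernoulli example shows that this factor is best
  possible.
\end{abstract}

\section{Introduction}

An estimator can be perfect at any one distribution: it need only ignore the
data and guess correctly. A theory of optimality must therefore say what
unusually good performance at a distribution $P_0$ costs at another
distribution $P_1$. Constrained risk inequalities answer this question in
finite samples, and they explain both the poor behavior of super-efficient
estimators and the price of adaptation. Because they are often a student's
first route to these facts, their proofs should be as direct as possible.

Brown and Low~\cite{BrownLo96} prove the basic inequality for squared error.
Related tradeoffs appear in the work of Lepskii~\cite{Lepskii90},
Tsybakov~\cite{Tsybakov98}, and Cai, Low, and Zhao~\cite{CaiLoZh07}. Duchi
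and Ruan~\cite{DuchiRu21} extend Brown and Low's inequality to general
losses. Write $L_0$ and $L_1$ for the estimator's losses at the two
parameters, and $\Delta$ for the separation between the parameters. Their
proof projects the estimator onto the segment joining the parameters, shows
that $\sqrt{L_0}+\sqrt{L_1}\ge\sqrt{\Delta}$ there, and applies
Cauchy--Schwarz twice: once to change measure from $P_1$ to $P_0$, and once
to recover the risk under $P_1$ from the mean of $\sqrt{L_1}$. This is the
simplest earlier proof we know. Han~\cite{Han21} states an abstract version,
which takes the inequality between square roots as its hypothesis.

In this note we observe that one need not take the square root of $L_1$ at
all. The triangle inequality and convexity give $L_0+L_1\ge\Delta$ without
any projection, and hence
\begin{equation*}
  \Delta-L_1\le\min\{\Delta,L_0\}\le\sqrt{\Delta L_0}.
\end{equation*}
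The mean of the left side under $P_1$ is exactly $\Delta$ minus the risk we
wish to bound, so a change of measure finishes the proof. The second use of
Cauchy--Schwarz disappears, and the bound improves as a result.

The ingredients are classical. The condition $L_0+L_1\ge\Delta$ is that of
Le Cam's two-point method~\cite{LeCam73,Yu97}, and Duchi and Ruan use it as
well (see also~\cite[Sec.~3.1]{DuchiRu18}). The change of measure is Brown
and Low's; for a bounded variable such as $\min\{\Delta,L_0\}$, it is the
standard second-moment bound on the power of a randomized test
(cf.~\cite[Cor.~2 and Sec.~4.2]{GerchinovitzMeSt20}). Our contribution is to
combine them in this way. We state the inequality in
Section~\ref{sec:inequality}, illustrate it in Section~\ref{sec:examples},
and give its complete proof, which uses no other result of this note, in
Section~\ref{sec:proof-main}.

\section{The constrained risk inequality}
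\label{sec:inequality}

We work in the setting of~\cite{DuchiRu21}. An estimator $\est=\est(Z)$ of a
parameter $\theta(P)\in\R^k$ observes $Z\sim P$. A non-decreasing function
$\ell:\R_+\to\R_+$ determines the loss and the risk,
\begin{equation}
  \label{eqn:loss}
  L(v,P):=\ell(\norm{v-\theta(P)})
  \quad\mbox{and}\quad
  R(\est,P):=\E_P[L(\est,P)].
\end{equation}
Fix distributions $P_0$ and $P_1$, with expectations $\E_i$ and parameters
$\theta_i=\theta(P_i)$. Their likelihood ratio and $\chi^2$-affinity are
\begin{equation*}
  w:=\frac{dP_1}{dP_0}
  \quad\mbox{and}\quad
  \rho=\rho(P_1\|P_0):=\E_0[w^2].
\end{equation*}
We assume that $P_1\ll P_0$ and $\rho<\infty$, as otherwise the bounds below
are trivial or undefined, and we write $\hinge{x}=\max\{x,0\}$.

\begin{theorem}
  \label{theorem:main}
  Let $\ell$ be convex and non-decreasing, and set
  $\Delta=2\ell(\frac12\norm{\theta_0-\theta_1})$. Every estimator with
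  $R(\est,P_0)\le\delta$ satisfies
  \begin{equation}
    \label{eqn:main}
    R(\est,P_1)
    \ge\hinge{\Delta-\sqrt{\Delta\rho\delta}}
    \ge\hinge{\sqrt{\Delta}-\sqrt{\rho\delta}}^2.
  \end{equation}
\end{theorem}

The last expression in~\eqref{eqn:main} is the bound of Duchi and
Ruan~\cite[Theorem~1]{DuchiRu21}. If $\Delta>0$ and
$s=\sqrt{\rho\delta/\Delta}$ lies in $(0,1)$, the two bounds are
$\Delta(1-s)$ and $\Delta(1-s)^2$, so the first is strictly larger.

The argument has two corollaries. The first removes convexity and
strengthens~\cite[Corollary~1]{DuchiRu21} in the same way.

\begin{corollary}
  \label{corollary:general}
  Let $L$ be any non-negative loss, and let $\Delta\ge0$ satisfy
  $L(v,P_0)+L(v,P_1)\ge\Delta$ for all $v$. Then $R(\est,P_0)\le\delta$
  implies~\eqref{eqn:main}. In particular, for the loss~\eqref{eqn:loss}
  with $\ell$ merely non-decreasing, one may take
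  $\Delta=\ell(\frac12\norm{\theta_0-\theta_1})$.
\end{corollary}

\noindent
The second centers the variables before applying Cauchy--Schwarz, as in the
Hammersley--Chapman--Robbins bound~\cite{Hammersley50,ChapmanRo51}. It can
also be deduced from the reduction to Bernoulli distributions
in~\cite{GerchinovitzMeSt20}.

\begin{corollary}
  \label{corollary:centered}
  In the setting of Theorem~\ref{theorem:main} or
  Corollary~\ref{corollary:general}, if $R(\est,P_0)\le\delta\le\Delta/\rho$,
  then
  \begin{equation}
    \label{eqn:centered}
    R(\est,P_1)\ge\Delta-\delta-\sqrt{(\rho-1)\,\delta\,(\Delta-\delta)}.
  \end{equation}
\end{corollary}

\section{Examples}
\label{sec:examples}

Both of our examples use the absolute error $\ell(t)=t$ on the real line,
for which $\Delta=|\theta_0-\theta_1|$. The first shows that the bounds
above are sharp, and the second concerns super-efficiency.

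\subsection{A Bernoulli observation}

A single coin flip suffices to attain the bound~\eqref{eqn:centered}.

\begin{proposition}
  \label{proposition:sharp}
  Let $\Delta>0$, $r>1$, and $0<\delta\le\Delta/r$. There are distributions
  $P_0,P_1$ on $\{0,1\}$ with $\rho(P_1\|P_0)=r$, parameters $\theta_0=0$
  and $\theta_1=\Delta$, and an estimator with $R(\est,P_0)=\delta$ for which
  equality holds in~\eqref{eqn:centered}.
\end{proposition}

\begin{remark}
  Fix $s\in(0,1]$ and take $\delta=s^2\Delta/r$, so that
  $\rho\delta=s^2\Delta$ for every $r$. As $r\to\infty$, the risk under
  $P_1$ tends to $\Delta(1-s)$. Thus the first bound in~\eqref{eqn:main} is
  the largest function of $\Delta$ and $\rho\delta$ that is valid for all
  convex losses.
\end{remark}

\begin{proof}
  Set $p=\delta/\Delta$ and $q=p+\sqrt{(r-1)p(1-p)}$. Then $0<p<q\le1$,
  because $0<(r-1)p\le1-p$. For $P_0=\mathrm{Bernoulli}(p)$ and
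  $P_1=\mathrm{Bernoulli}(q)$,
  \begin{equation*}
    \rho(P_1\|P_0)=1+\frac{(q-p)^2}{p(1-p)}=r.
  \end{equation*}
  The estimator $\est=\Delta Z$ has risk $\Delta p=\delta$ under $P_0$. Its
  risk under $P_1$ is $\Delta(1-q)$, which is the right side
  of~\eqref{eqn:centered}.
\end{proof}

\subsection{Gaussian mean estimation}

We next revisit~\cite[Proposition~2]{DuchiRu21}. Let $P_\theta^n$ be the law
of $n$ independent $\mathsf{N}(\theta,1)$ observations, from which we
estimate $\theta$.

\begin{proposition}
  \label{proposition:gaussian}
  Suppose that $R(\est,P_0^n)\le\epsilon/\sqrt{n}$. For every $u>0$, the
  risk at $\theta=u/\sqrt{n}$ satisfies
  \begin{equation*}
    R(\est,P_\theta^n)\ge
    \frac{u}{\sqrt{n}}\left(1-\sqrt{\epsilon e^{u^2}/u}\right).
  \end{equation*}
  If $0<\epsilon\le10^{-2}$ and $u^2=\frac12\log\frac1\epsilon$, the right
  side is at least $\frac12\sqrt{\log(1/\epsilon)/n}$.
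\end{proposition}

\begin{remark}
  The corresponding constant in~\cite{DuchiRu21} is $\frac14$. Part of the
  gain comes from Theorem~\ref{theorem:main}, and part from the choice of
  $u$.
\end{remark}

\begin{proof}
  The likelihood ratio $\exp(\theta\sum_iX_i-n\theta^2/2)$ has second moment
  $\rho=e^{u^2}$ under $P_0^n$. Theorem~\ref{theorem:main} with
  $\Delta=u/\sqrt{n}$ and $\delta=\epsilon/\sqrt{n}$ gives the first claim.
  For the second, we have $u\ge3/2$ and
  $\epsilon e^{u^2}=\sqrt{\epsilon}\le1/10$, while
  $(1-1/\sqrt{15})/\sqrt{2}>1/2$.
\end{proof}

\section{Discussion}

When $\Delta>0$, the proof can be read as a statement about the randomized
test that rejects $P_0$ with probability $\min\{1,L_0/\Delta\}$. Its two
error probabilities are at most $R(\est,P_0)/\Delta$ and
$R(\est,P_1)/\Delta$. The familiar test that picks the parameter nearest to
$\est$ guarantees only twice these bounds, so it is the truncated loss that
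preserves the full constant in Theorem~\ref{theorem:main}.

Square roots remain useful for particular losses. For squared error, the
minimum over $v$ of $(\sqrt{L(v,P_0)}+\sqrt{L(v,P_1)})^2$ is $2\Delta$ rather
than $\Delta$. Duchi and Ruan's separate bound for power
losses~\cite[Corollary~2]{DuchiRu21} and Han's formulation~\cite{Han21}
exploit this, and Theorem~\ref{theorem:main} does not supersede them.

\section{Proofs}
\label{sec:proofs}

Throughout, $L_i=L(\est(Z),P_i)\ge0$, so that $R(\est,P_i)=\E_i[L_i]$.

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof-main}

Since $\ell$ is convex and non-decreasing, the triangle inequality gives
\begin{equation}
  \label{eqn:separation}
  L_0+L_1\ge
  2\ell\left(\tfrac12\norm{\est-\theta_0}+\tfrac12\norm{\est-\theta_1}\right)
  \ge\Delta.
\end{equation}
Hence $\Delta-L_1\le\min\{\Delta,L_0\}\le\sqrt{\Delta L_0}$. Taking
expectations under $P_1$ and applying Cauchy--Schwarz,
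\begin{equation*}
  \Delta-R(\est,P_1)
  \le\E_0\left[w\sqrt{\Delta L_0}\right]
  \le\sqrt{\E_0[w^2]\,\Delta\,\E_0[L_0]}
  \le\sqrt{\Delta\rho\delta}.
\end{equation*}
As risks are non-negative, this is the first inequality
in~\eqref{eqn:main}. The second is $a\hinge{a-b}\ge\hinge{a-b}^2$ with
$a=\sqrt{\Delta}$ and $b=\sqrt{\rho\delta}$. \qed

\subsection{Proof of Corollary~\ref{corollary:general}}

The preceding proof uses the form of the loss only to obtain
$L_0+L_1\ge\Delta$ in~\eqref{eqn:separation}, which is now a hypothesis. For
the last claim, every $v$ is at distance at least
$\frac12\norm{\theta_0-\theta_1}$ from $\theta_0$ or from $\theta_1$, so one
of its two losses is at least $\ell(\frac12\norm{\theta_0-\theta_1})$. \qed

\subsection{Proof of Corollary~\ref{corollary:centered}}

The case $\Delta=0$ is trivial. Otherwise, let
$\varphi=\min\{1,L_0/\Delta\}$ and $p=\E_0[\varphi]$, so that
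$\Delta-L_1\le\Delta\varphi$ and $p\le\delta/\Delta\le1/\rho$. Under $P_0$,
the ratio $w$ has mean $1$ and variance $\rho-1$, and $\varphi$ has variance
at most $p(1-p)$ because $\varphi^2\le\varphi$. By Cauchy--Schwarz,
\begin{equation*}
  1-\frac{R(\est,P_1)}{\Delta}
  \le\E_1[\varphi]
  =p+\E_0[(w-1)(\varphi-p)]
  \le p+\sqrt{(\rho-1)p(1-p)}=:h(p).
\end{equation*}
For $x\in[0,1/\rho]$ we have $(\rho-1)x\le1-x$, and so
$h(x)\le1=h(1/\rho)$. On this interval $h$ is concave and maximal at the
right endpoint, hence non-decreasing. Thus $h(p)\le h(\delta/\Delta)$, which
gives~\eqref{eqn:centered}. \qed

\end{document}
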